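# Universal Recovery Guarantees for Spectral Compressed Sensing via Double Hankel Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of a sum of $K$ undamped sinusoids from a subset of $N$ equispaced samples by doubly enhanced matrix completion (DEMaC). Yang and Wu proved that, with a balanced Hankel matrix, $O(\mu_1K\log^4N)$ random samples recover one fixed signal of incoherence $\mu_1$. Let $\nu=\min\{K,\log(e\mu_1)\}$. We show that a single set of $O(\nu K\log(2K)\log N)$ uniformly random samples recovers all such signals simultaneously, and stably under noise and model mismatch. If the sampling is denser near the two ends of the record, $O(K\log^2(2K)\log N)$ samples recover every sum of $K$ sinusoids, with no incoherence or separation condition. For a fixed signal and uniform sampling, we show that the worst-case sample complexity has the exact order $\nu K\log N$.

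## I. Introduction

Spectral compressed sensing aims to reconstruct a signal

$$y^o_t=\sum_{k=1}^Ks_kz_k^t,\qquad |z_k|=1,\quad t=0,\dots,N-1,\tag{1}$$

from its entries in an index set $\Omega$. The distinct poles $z_k=e^{\mathrm i2\pi f_k}$ and the nonzero amplitudes $s_k$ are unknown, and the frequencies $f_k$ are not restricted to a grid.

Yang and Wu [1] proposed the convex program DEMaC for this task. Their main theorem guarantees exact recovery from $O(\mu_1c_sK\log^4N)$ random samples, where $\mu_1$ is an incoherence parameter and $c_s$ is an aspect ratio (see Section II). It concerns one signal, fixed before $\Omega$ is drawn. A sparse array or a sampling schedule, however, is designed once and used for many signals. Moreover, $\mu_1$ diverges as two frequencies approach each other.

### A. Main Contributions of This Paper

Throughout, we write

$$\nu=\min\{K,\log(e\mu_1)\}.$$

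Our first and main contribution is a *universal* guarantee. One uniformly random set of $O(c_s\nu K\log(2c_sK)\log N)$ samples allows DEMaC to recover every signal of incoherence $\mu_1$. Although the conclusion is stronger than in [1], the sample size is smaller by a factor of order at least $(\mu_1/\nu)\log^2N$. For noise of level $\eta$, the error bound $5N^3\eta$ of [1] becomes $O(N\eta)$.

Our second contribution is to remove the incoherence condition. With a signal-independent nonuniform sampling law and bounded $c_s$, the same program recovers all signals (1) from $O(K\log^2(2K)\log N)$ samples.

Our third contribution measures how much room is left under uniform sampling. For a fixed signal, $O(c_s\nu K\log N)$ samples suffice, and this order is necessary for balanced matrices. The universal bound is then optimal up to the factor $\log(2K)$. All results concern one-dimensional signals.

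### B. Related Work

The bound in [1] follows the analysis of enhanced matrix completion by Chen and Chi [2]. Ye et al. [3] reduce $\log^4N$ to $\log^2N$ for liftings with a wrap-around structure. Li, Lu and You [4] treat general pencils, with a bound of order $\mu_1K\log^2N$ times geometric factors. Recent nonconvex guarantees such as [5] are quadratic in $K$. Atomic norm minimization uses $O(K\log K\log N)$ samples, given separated frequencies and random phases [6]. These results all concern a fixed signal.

Statements that are uniform over signals are known for Gaussian measurements [7], and for entrywise sampling when few entries are missing [8]. We know of no earlier universal guarantee for Hankel nuclear norm minimization over incoherent sums of sinusoids with a number of entries nearly linear in $K$. For frequencies on the Fourier grid, Burstein, Iosevich and Krause [10] recently improved the bound of Haviv and Regev [9] to $O(K\log(2K)\log(2eN/K))$. Liu [11] gave a universal guarantee for Pauli measurements. These restricted isometry results do not apply directly here, because a rank-one Hankel matrix can be supported on one unobserved corner entry.

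Our proofs borrow several ideas.

- The dyadic decomposition in Lemma 1 is motivated by the descriptions of trace class Hankel operators due to Peller and Rochberg [12], [13].
- Lemma 3 is a one-sided matrix version of the entropy method of [10]. It uses level sets as in [9] and the potential of [14].
- The $K^2$ estimate in Lemma 2 is a discrete form of a known inequality for exponential sums [15]. Denser sampling near the ends appears in [16], [17].
- The fixed-signal proof uses golfing with repeated attempts and unequal batches [18], [19], and row and column norms in the spirit of [20].
- The lower bound builds on the Dirac comb example of [21].

### C. Notation and Organization

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\star$, and $\langle W,X\rangle=\operatorname{tr}(W^HX)$. Vector norms are Euclidean unless indicated. The matrix $X_{\mathcal R}$ keeps the rows in $\mathcal R$, and $X_{\mathcal R\times\mathcal C}$ keeps the entries in $\mathcal R\times\mathcal C$; all other entries are set to zero. The vector $h_I$ is defined likewise. The letter $C$ denotes positive absolute constants that may change between occurrences. We assume $N\ge2$.

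Section II reviews DEMaC. Section III proves two properties of the double Hankel matrix. Section IV states the guarantees, and Section V concludes. The theorems are proved in the Appendix.

## II. DEMaC and Its Previous Guarantee

Let $N_1+N_2=N+1$. The Hankel matrix $\mathcal Hy$ has entries $y_{a+b}$ for $0\le a<N_1$ and $0\le b<N_2$. The double Hankel matrix is

$$\mathcal H_Dy=[\mathcal Hy\mid J_1\overline{\mathcal Hy}J_2],$$

where $J_1,J_2$ are reversal matrices. Entry $(a,b)$ of its right half is thus $\overline{y_{N-1-a-b}}$. Given data $\tilde y_\Omega$ and a noise level $\eta\ge0$, consider

$$\min_x\|\mathcal H_Dx\|_\star\quad\text{subject to}\quad\|(x-\tilde y)_\Omega\|\le\eta.\tag{2}$$

This is DEMaC when $\eta=0$ and Noisy-DEMaC otherwise.

Let $A_l=[z_k^a]$ be the $N_l\times K$ Vandermonde matrix, $l=1,2$. Then

$$\mathcal H_Dy^o=A_1\operatorname{diag}(s_k)\tilde A_2^T,\qquad \tilde A_2=\begin{bmatrix}A_2\\A_2\operatorname{diag}(\gamma_k)\end{bmatrix},\tag{3}$$

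where $\gamma_k=\bar s_kz_k^{1-N}/s_k$ has modulus one. The incoherence condition of [1] is

$$\lambda_{\min}(A_1^HA_1)\ge\frac{N_1}{\mu_1},\qquad\lambda_{\min}(\tilde A_2^H\tilde A_2)\ge\frac{2N_2}{\mu_1}.\tag{4}$$

Let $\mathcal S(K,\mu_1)$ be the set of signals with at most $K$ components that satisfy (4). We allow $1\le\mu_1\le\infty$. For $\mu_1=\infty$, the condition is void and $\nu=K$. Put

$$c_s=\max\Big\{\frac N{N_1},\frac N{2N_2}\Big\},\qquad n=\min\{N_1,N_2\},$$

so that $1\le c_s\le N/n\le2c_s$.

In this notation, [1, Theorem 2] says that a fixed $y^o\in\mathcal S(K,\mu_1)$ is the unique solution of DEMaC with probability exceeding $1-N^{-2}$ if $\Omega$ is a random set of size $M>C\mu_1c_sK\log^4N$.

## III. Properties of the Double Hankel Matrix

### A. Dyadic Decomposition

The sample with index $t$ occupies an antidiagonal of length

$$\omega_t=\min\{t+1,n,N-t\}$$

in each half of the matrix. We call these $2\omega_t$ positions the *entries of $t$*. For integers $0\le j\le\log_2n$, let

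$$I_j=\{t:2^j\le\omega_t<2^{j+1}\}.$$

The *depth* of row $a$ is $\min\{a+1,N_1-a,n\}$. The depth of column $b$ of either half is $\min\{b+1,N_2-b,n\}$. Let $\mathcal R_j,\mathcal C_j$ be the rows and columns of depth less than $2^{j+1}$. For the largest $j$, these are all rows and columns. Let $\mathcal R'_j,\mathcal C'_j$ be the rows and columns with depth in the open interval $(2^{j-2},2^{j+1})$.

Take the antidiagonal $a+b=t$ of the left half and delete $\lfloor\omega_t/4\rfloor$ positions from each end. Let $L_t$ be the $N_1\times2N_2$ matrix that is constant on the remaining positions, vanishes elsewhere, and has entries summing to $\omega_t$. At least half of the positions remain, so

$$\|L_t\|\le2,\qquad\langle L_t,\mathcal H_Dh\rangle=\omega_th_t.\tag{5}$$

**Lemma 1.** For $t\in I_j$, the entries of $t$ lie in $\mathcal R_j\times\mathcal C_j$, and $L_t$ is supported in $\mathcal R'_j\times\mathcal C'_j$. Each row or column belongs to at most three of the primed sets. Every matrix $X$ satisfies

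$$\sum_j\|X_{\mathcal R'_j\times\mathcal C'_j}\|_\star\le3\|X\|_\star.\tag{6}$$

*Proof:* If $a+b=t$, then $a+1\le t+1$ and $N_1-a\le N-t$. So row $a$ has depth at most $\omega_t$, and the same holds for column $b$. The right half is covered because $\omega_{N-1-t}=\omega_t$. After the deletion, both depths exceed $\omega_t/4$.

Primed sets whose indices differ by at least three are disjoint. Taking the block diagonal part of a matrix does not increase its nuclear norm. Applying this to each residue class of $j$ modulo 3 gives (6). $\square$

### B. Spread of the Singular Vectors

Let $\mathcal H_Dy^o=U\Lambda V^H$ be a compact singular value decomposition. Define

$$\tau=\nu K/n,\qquad\tau_j=\min\{1,\,2^{-j}K,\,\tau\}.$$

**Lemma 2.** If $y^o\in\mathcal S(K,\mu_1)$, then every row of $U$ and $V$ has squared norm at most $32\tau$, and

$$\|U_{\mathcal R_j}\|_F^2+\|V_{\mathcal C_j}\|_F^2\le C2^j\tau_j.\tag{7}$$

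*Proof:* The bounds increase with $K$, so we may assume exactly $K$ components. Fix unit vectors $v_k\in\mathbb C^2$ and a length $m$. For $c\in\mathbb C^K$, write

$$f(t)=\sum_kc_kz_k^tv_k,\qquad E=\sum_{t=0}^{m-1}\|f(t)\|^2.$$

Assuming $E\ge m\|c\|^2/\mu_1$ for every $c$, we claim that

$$\|f(s)\|^2\le32\nu KE/m,\qquad0\le s<m.\tag{8}$$

The norm of a row of $U$ is the largest modulus of that coordinate over unit vectors in the range of $U$. By (3) and (4), the row bounds therefore follow from (8). For $U$ take $m=N_1$ and $v_k=(1,0)$. For $\overline V$ take $m=N_2$ and $v_k=(1,\gamma_k)/\sqrt2$.

Reversing time if necessary, assume $s\le(m-1)/2$, and put $g=f(s+\cdot)$. For $0<\rho<1$, give the $K$-dimensional space of these sequences the norm $\|g\|_\rho^2=\sum_{t\ge0}\rho^{2t}\|g(t)\|^2$. The operator $Sg=\rho g(\cdot+1)$ satisfies $\|Sg\|_\rho^2=\|g\|_\rho^2-\|g(0)\|^2$. It is a contraction with $|\det S|=\rho^K$, so its smallest singular value is at least $\rho^K$. Hence

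$$\|f(s)\|^2\le(1-\rho^{2K})\|g\|_\rho^2\le2K\log(1/\rho)\,\|g\|_\rho^2.\tag{9}$$

We choose $\rho$ in two ways.

*The bound in terms of $\mu_1<\infty$.* Let $\Delta=1/(11m\sqrt{\mu_1})$. Suppose that three frequencies lie in an arc of length $\Delta$. Choose a unit vector $c$ supported on them with $\sum c_kv_k=0$. Then $\|f(t)\|^2\le3(2\pi m\Delta)^2<1/\mu_1$ for $0\le t<m$, a contradiction.

Each frequency thus has at most two others within distance $\Delta$, and the frequencies split into three $\Delta$-separated families. For such a family, the large sieve inequality [22] bounds the sum of $|\sum c_kz_k^t|^2$ over $m$ consecutive integers by $(m+\Delta^{-1})\|c\|^2$. Applied to both coordinates, it bounds the energy of $f$ on any window of length $m$ by

$$3(m+\Delta^{-1})\|c\|^2\le\alpha E,\qquad\alpha=36\mu_1^{3/2}.$$

Take $\rho^m=1/(2\alpha)$. Then $\|g\|_\rho^2\le E+\alpha E\sum_{l\ge1}\rho^{(2l-1)m}\le2E$. Now (9) gives $\|f(s)\|^2\le18K\log(e\mu_1)E/m$.

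*The bound in terms of $K$.* We show that $\|f(s)\|^2\le32K^2E/m$. This is trivial if $K>m/6$. Otherwise take $\rho=e^{-8K/m}$, so that $\sqrt\rho\ge1/2$, and set

$$F(z)=\sum_{t\ge0}\rho^tg(t)z^t,\qquad B(z)=\prod_k\frac{z-\rho\bar z_k}{1-\rho z_kz}.$$

The rational function $F/B$ is analytic in $|z|>\rho$ and vanishes at infinity. Its mean square on $|z|=\rho^{-1/2}$ is therefore at most its mean square on $|z|=1$, where $|B|=1$. On the larger circle, $|B|\le(\rho^{-1/2}+1+\rho^{1/2})^K\le4^K$. Parseval's identity gives

$$\sum_{t\ge0}\rho^t\|g(t)\|^2\le16^K\|g\|_\rho^2.$$

The terms with $t\ge m/2$ thus make up at most a fraction $16^K\rho^{m/2}\le1/2$ of $\|g\|_\rho^2$. Hence $\|g\|_\rho^2\le2E$, and (9) completes the proof of (8).

It remains to show (7). If $2^{j+1}\le n$, its left side involves at most $12\cdot2^j$ rows, each of squared norm at most $\min\{1,32\tau\}$. It is also at most $2K$. If $2^{j+1}>n$, it equals twice the rank, which is at most $2\min\{K,2n\}\le C2^j\tau_j$. $\square$

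## IV. Theoretical Guarantees

### A. Universal Guarantee With Compressive Sampling

Put $\Gamma=\log(2c_sK)\log N$. The following is our main result.

**Theorem 1.** There is an absolute constant $c_1$ with the following property. Let each index $t$ belong to $\Omega$ independently with probability

$$p_t\ge\min\Big\{1,\ c_1K\Gamma\min\Big\{\frac1{\omega_t},\frac\nu n\Big\}\Big\}.\tag{10}$$

With probability at least $1-N^{-3}$, the following holds simultaneously for all $y^o\in\mathcal S(K,\mu_1)$, all $\eta\ge0$, and all $y,\tilde y\in\mathbb C^N$ with $\|(y-\tilde y)_\Omega\|\le\eta$. Every solution $\hat y$ of (2) satisfies

$$\|\mathcal H_D(\hat y-y)\|_\star\le4\|\mathcal H_D(y-y^o)\|_\star+Cn\eta.\tag{11}$$

In particular, every signal in $\mathcal S(K,\mu_1)$ is the unique solution of DEMaC for its own noiseless samples.

The proof, in Appendix A, needs no dual certificate. On each set $I_j$, we bound the error by its sampled part and the nuclear norm of one submatrix. By (6), these bounds add up without a logarithmic loss.

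**Corollary 1.** There is an absolute constant $c_2$ such that the following holds. If $\Omega$ is a uniformly random set of size

$$M\ge c_2c_s\nu K\log(2c_sK)\log N,$$

then the conclusion of Theorem 1 holds with probability exceeding $1-N^{-2}$.

Taking $y=y^o$ in (11) gives $\|\mathcal H\hat y-\mathcal Hy^o\|_F\le Cn\eta$, in place of the bound $5N^3\eta$ in [1, Theorem 3].

### B. Universal Guarantee Without Incoherence

Take equality in (10). Comparing a sum with an integral gives

$$\sum_t\min\Big\{\frac1{\omega_t},\frac\nu n\Big\}\le\frac Nn+2\int_0^n\min\Big\{\frac1u,\frac\nu n\Big\}du\le2(c_s+1+\log\nu).$$

With $\mu_1=\infty$, this yields the next result.

**Corollary 2.** Let $p_t=\min\{1,c_1K\Gamma\min\{1/\omega_t,K/n\}\}$. Then

$$\mathbb E|\Omega|\le2c_1K(c_s+1+\log K)\log(2c_sK)\log N.$$

With probability at least $1-N^{-3}$, DEMaC recovers every sum of at most $K$ sinusoids, and (11) holds for every such $y^o$.

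### C. Optimal Sample Size for a Fixed Signal

In the setting of [1, Theorem 2], the factor $\log(2c_sK)$ can be dropped.

**Theorem 2.** There is an absolute constant $c_3$ such that the following holds. Fix $y^o\in\mathcal S(K,\mu_1)$, and let $\Omega$ be a uniformly random set of size

$$M\ge c_3c_s\nu K\log N.$$

Then $y^o$ is the unique solution of DEMaC with probability exceeding $1-N^{-2}$.

**Theorem 3.** There are absolute constants $c_4,c_5>0$ such that the following holds. Suppose that $N_1,N_2\ge N/4$, $K\ge2$, $2\le\mu_1\le\infty$ and $\nu K\le c_4N$. Let $\Omega$ be a uniformly random set of size $M\le N/6$. Then some fixed $y^o\in\mathcal S(K,\mu_1)$ fails to be a solution of DEMaC with probability at least $\exp(-c_5M/(\nu K))$.

The proofs are in Appendices B and C. In the range of Theorem 3, success probability $1-N^{-2}$ requires

$$M\ge\min\{N/6,\ 2c_5^{-1}\nu K\log N\}.$$

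So Theorem 2 has the optimal order in $K$, $\mu_1$ and $N$. In particular, arbitrary frequencies cost order $K^2\log N$ uniform samples, and Corollary 2 would be false with uniform sampling.

## V. Conclusion

A single random sampling set of size nearly linear in $K$ allows DEMaC to recover all incoherent signals. Denser sampling near the ends extends this to all sums of $K$ sinusoids. Under uniform sampling, the true cost of the incoherence parameter is $\min\{K,\log(e\mu_1)\}$. We have not determined whether the extra logarithms of $K$ in Corollaries 1 and 2 are necessary.

## Appendix

Write $Y^o=\mathcal H_Dy^o$. Let $\mathcal P_T^\perp X=(I-UU^H)X(I-VV^H)$, and let $\mathcal P_T=\mathcal I-\mathcal P_T^\perp$ be the projection onto the tangent space $T$.

### A. Proof of Theorem 1 and Corollary 1

#### 1) A Uniform Sampling Inequality

**Lemma 3.** Let $I$ be a finite set and let $F_t$, $t\in I$, be $N_1\times2N_2$ matrices with $\|F_t\|\le1$. Let $\Omega$ contain each $t\in I$ independently with probability $q$. Put $\Theta=\log N\cdot\log(e+q|I|/\log N)$. With probability at least $1-N^{-4}$, every $X$ satisfies

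$$q\sum_{t\in I}|\langle F_t,X\rangle|^2\le C\sum_{t\in\Omega}|\langle F_t,X\rangle|^2+C\Theta\|X\|_\star^2.$$

*Proof:* It suffices to treat $f(t)=\operatorname{Re}\langle F_t,X\rangle$ with $\|X\|_\star=1$ and failure probability $N^{-5}$. The imaginary part follows on replacing $F_t$ by $\mathrm iF_t$.

Given a singular value decomposition $X=\sum\sigma_lu_lv_l^H$, set

$$B_t=\begin{bmatrix}0&F_t\\F_t^H&0\end{bmatrix},\qquad G=\frac12\sum_l\sigma_l\begin{bmatrix}u_l\\v_l\end{bmatrix}\begin{bmatrix}u_l\\v_l\end{bmatrix}^H.$$

Then $\|B_t\|\le1$, $G\ge0$, $\operatorname{tr}G=1$ and $f(t)=\operatorname{tr}(GB_t)\in[-1,1]$. Let $\Omega'$ be an independent copy of $\Omega$, and let $E=\Omega\cup\Omega'$.

*Step 1: approximation on $E$.* For Hermitian $Z$, define

$$g_Z(t)=\frac{\operatorname{tr}(e^ZB_t)}{\operatorname{tr}e^Z},\qquad\Psi(Z)=\log\operatorname{tr}e^Z-\operatorname{tr}(GZ).$$

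We have $\Psi\ge0$ because $\operatorname{tr}(GZ)\le\lambda_{\max}(Z)$, and $\Psi(0)\le\log(3N)$. For $|\delta|\le1$, the Golden–Thompson inequality $\operatorname{tr}e^{Z+\delta B_t}\le\operatorname{tr}(e^Ze^{\delta B_t})$ and the bound $e^{\delta B_t}\le(1+\delta^2)I+\delta B_t$ give

$$\Psi(Z+\delta B_t)\le\Psi(Z)-\delta\big(f(t)-g_Z(t)\big)+\delta^2.$$

Start from $Z=0$ and run phases $j=1,2,\dots$ with $\lambda_j=2^{-j}$. In phase $j$, as long as some $t\in E$ has $|f(t)-g_Z(t)|>\lambda_j$, add $\pm\lambda_jB_t/2$ to $Z$, using the sign of $f(t)-g_Z(t)$. Each update lowers $\Psi$ by at least $\lambda_j^2/4$. The numbers $k_j$ of updates therefore satisfy

$$\sum_j\lambda_j^2k_j\le4\log(3N).\tag{12}$$

Let $\theta_j\in\mathbb Z^E$ record the net signed number of updates at each index in phase $j$, so $\|\theta_j\|_1\le k_j$. At the end of that phase, put $D_j=\{t\in E:|g_Z(t)|\ge2\lambda_j\}$. This set is determined by $E$ and $\theta_1,\dots,\theta_j$, and

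$$\{t\in E:|f(t)|\ge3\lambda_j\}\subseteq D_j\subseteq\{t\in E:|f(t)|\ge\lambda_j\}.\tag{13}$$

*Step 2: union bound.* Condition on $E$ and $\Omega\cap\Omega'$. Each remaining element of $E$ is assigned to $\Omega$ or $\Omega'$ by an independent fair coin. Since $(e^{1/3}+e^{-1})/2<1$, every fixed $D\subseteq E$ satisfies $\mathbb E\exp(|D\cap\Omega'|/3-|D\cap\Omega|)\le1$. Hence, with probability at least $1-e^{-u}$,

$$|D\cap\Omega'|\le3|D\cap\Omega|+3u.\tag{14}$$

Put $x=(e+|E|/\log N)^{-1}$. Then

$$\sum_{\theta\in\mathbb Z^E}x^{\|\theta\|_1}=\Big(\frac{1+x}{1-x}\Big)^{|E|}\le e^{3x|E|}\le N^3.$$

Apply (14) to the set determined by every finite sequence $(\theta_1,\dots,\theta_j)$, with

$$u=u_j=\sum_{l\le j}\big(\|\theta_l\|_1\log(1/x)+11\log N\big).$$

The total failure probability is at most $\sum_{j\ge1}N^{-8j}\le2N^{-8}$. For the sequence generated by any $f$, (12) gives $\sum_j\lambda_j^2u_j\le C\log N\log(1/x)$. Also, $\mathbb Ee^{|E|}\le e^{4q|I|}$, so $|E|\le4q|I|+8\log N$ except with probability $N^{-8}$. In that case $\log N\log(1/x)\le C\Theta$.

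For $|v|\le1$, we have

$$\sum_{j:\,3\lambda_j\le|v|}\lambda_j^2\ge\frac{v^2}{36},\qquad\sum_{j:\,\lambda_j\le|v|}\lambda_j^2\le\frac{4v^2}3.$$

Multiply (14) for $D_j$ by $\lambda_j^2$, sum over $j$, and use (13). With probability at least $1-3N^{-8}$, every $f$ satisfies

$$\sum_{\Omega'}f^2\le144\sum_\Omega f^2+C_0\Theta,\tag{15}$$

where $C_0$ is absolute.

*Step 3: removal of $\Omega'$.* Call $\Omega$ bad if some $f$ has $q\sum_If^2>288\sum_\Omega f^2+2C_0\Theta+8$. Fix a bad $\Omega$ and such an $f$. The variable $\sum_{\Omega'}f^2$ has mean $q\sum_If^2>8$ and variance at most its mean. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$, and then (15) fails. So $\Omega$ is bad with probability at most $6N^{-8}\le N^{-5}$. Since $\Theta\ge\log2$, the lemma follows. $\square$

#### 2) Null Space Property

We show that, with probability at least $1-N^{-3}$,

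$$\|\mathcal P_T\mathcal H_Dh\|_\star\le\tfrac14\|\mathcal H_Dh\|_\star+Cn\|h_\Omega\|\tag{16}$$

for all $h\in\mathbb C^N$ and the tangent spaces of all $y^o\in\mathcal S(K,\mu_1)$.

Let $q_j=\min\{1,c_1\Gamma\tau_j/2\}$. For large $c_1$ and $t\in I_j$, we have $\tau_j\le q_j\le p_t$. Inequality (16) is preserved when $\Omega$ grows, so we may assume $p_t=q_j$ on $I_j$.

Apply Lemma 3 on each $I_j$ with $F_t=L_t/2$. There are at most $N$ such sets, so all these inequalities hold with probability at least $1-N^{-3}$. This event does not depend on the signal. Since $q_j|I_j|\le c_1\Gamma c_sK^2$, each application has $\Theta\le C\Gamma\log c_1$.

Let $X=\mathcal H_Dh$ and $X_j=X_{\mathcal R'_j\times\mathcal C'_j}$. By (5) and Lemma 1, $\langle L_t,X_j\rangle=\omega_th_t$ for $t\in I_j$. If $q_j<1$, multiply the inequality of Lemma 3 for $X_j$ by $\tau_j/q_j=2/(c_1\Gamma)\le1$ and take square roots. This gives

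$$2^j\sqrt{\tau_j}\,\|h_{I_j}\|\le C2^j\|h_\Omega\|+C\sqrt{\frac{\log c_1}{c_1}}\,\|X_j\|_\star.\tag{17}$$

If $q_j=1$, then $I_j\subseteq\Omega$ and (17) is immediate.

Now take any $y^o\in\mathcal S(K,\mu_1)$. By duality, $\|\mathcal P_TX\|_\star=\operatorname{Re}\langle W,X\rangle$ for some

$$W=UU^HQ+(I-UU^H)QVV^H,\qquad\|Q\|\le1.$$

Lemma 2 yields

$$\|W_{\mathcal R_j\times\mathcal C_j}\|_F\le\|U_{\mathcal R_j}\|_F+\|V_{\mathcal C_j}\|_F\le C\sqrt{2^j\tau_j}.$$

The matrix $\mathcal H_Dh_{I_j}$ is supported in $\mathcal R_j\times\mathcal C_j$ and has squared Frobenius norm at most $2^{j+2}\|h_{I_j}\|^2$. By Cauchy–Schwarz, (17) and (6),

$$\|\mathcal P_TX\|_\star\le C\sum_j2^j\sqrt{\tau_j}\,\|h_{I_j}\|\le Cn\|h_\Omega\|+C\sqrt{\frac{\log c_1}{c_1}}\,\|X\|_\star.$$

For large $c_1$, this is (16).

#### 3) Error Bound

Put $h=\hat y-y$, $X=\mathcal H_Dh$ and $R=\mathcal H_D(y-y^o)$. Then $\|h_\Omega\|\le2\eta$. Since $y$ is feasible,

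$$\begin{aligned}\|Y^o\|_\star+\|R\|_\star&\ge\|Y^o+R+X\|_\star\\&\ge\|Y^o\|_\star+\|\mathcal P_T^\perp X\|_\star-\|\mathcal P_TX\|_\star-\|R\|_\star.\end{aligned}$$

Hence $\|X\|_\star\le2\|\mathcal P_TX\|_\star+2\|R\|_\star$. Inserting (16) proves Theorem 1.

For Corollary 1, give the indices independent uniform labels in $[0,1]$. The indices with labels below $M/(2N)$ form a set satisfying (10) when $c_2$ is large. By Chernoff's bound, this set has at most $M$ elements except with probability $e^{-M/6}\le N^{-4}$. It is then contained in the set of indices with the $M$ smallest labels. The latter set is uniformly distributed and inherits (16). $\square$

### B. Proof of Theorem 2

Let $t_1,t_2,\dots$ be independent uniform indices. The set $\{t_1,\dots,t_M\}$ can be randomly enlarged to a uniform set of size $M$, so it suffices to prove recovery from it.

We use two Bernstein inequalities. For independent centered $\xi_l$ with $\|\xi_l\|\le R$,

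$$\mathbb P\Big(\Big\|\sum\xi_l\Big\|\ge u\Big)\le d\exp\Big(-\frac{u^2}{2\sigma^2+2Ru/3}\Big).\tag{18}$$

For Hilbert space vectors, this holds with $d=2$ and $\sigma^2\ge\sum\mathbb E\|\xi_l\|^2$ [23]. For $d_1\times d_2$ matrices, it holds with $d=d_1+d_2$ and $\sigma^2\ge\max\{\|\sum\mathbb E\xi_l\xi_l^H\|,\|\sum\mathbb E\xi_l^H\xi_l\|\}$ [24].

#### 1) Dual Certificate

Let $\mathcal E_t$ be the orthogonal projection onto the complex span of the indicator matrices of the two antidiagonals of $t$. Put

$$\mathcal K=\mathcal I+\frac NM\sum_{l=1}^M\mathcal E_{t_l}-\sum_t\mathcal E_t.$$

Then $0\le\mathcal K\le N\mathcal I$. Lemma 2 gives $\|\mathcal P_T\mathcal E_t\mathcal P_T\|\le C\tau$. Apply (18) with $R,\sigma^2\le C\tau N/M$, and recall that $\tau N\le2c_s\nu K$. For large $c_3$, we get $\mathcal P_T\mathcal K\mathcal P_T\ge\mathcal P_T/2$ except with probability $N^{-5}$.

Call $X=\mathcal H_Dh$ *admissible* if $h$ vanishes at $t_1,\dots,t_M$. Such an $X$ satisfies $\mathcal KX=0$, so

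$$\tfrac12\|\mathcal P_TX\|_F^2\le\|\mathcal K^{1/2}\mathcal P_TX\|_F^2=\|\mathcal K^{1/2}\mathcal P_T^\perp X\|_F^2\le N\|\mathcal P_T^\perp X\|_F^2.\tag{19}$$

It suffices to find $Y$ with $\operatorname{Re}\langle Y,X\rangle=0$ for all admissible $X$ and

$$\|UV^H-\mathcal P_TY\|_F\le N^{-3},\qquad\|\mathcal P_T^\perp Y\|\le\tfrac12.\tag{20}$$

Indeed, the subgradient inequality and (19) then give

$$\begin{aligned}\|Y^o+X\|_\star-\|Y^o\|_\star&\ge\operatorname{Re}\langle UV^H-Y,X\rangle+\|\mathcal P_T^\perp X\|_\star\\&\ge\big(\tfrac12-\sqrt{2N}N^{-3}\big)\|\mathcal P_T^\perp X\|_\star.\end{aligned}$$

By (19), this is positive for every nonzero admissible $X$.

#### 2) One Golfing Step

For a matrix $W$, set $P=W^HU$ and $Q=(I-UU^H)WV$, so that $\mathcal P_TW=UP^H+QV^H$. Define

$$\phi_j(W)^2=2^{-j}\big(\|P_{\mathcal C_j}\|_F^2+\|Q_{\mathcal R_j}\|_F^2\big),\qquad\phi(W)=\max_j\phi_j(W).$$

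Each $\phi_j$ is the Euclidean norm of a linear image of $\mathcal P_TW$. For $W\in T$, the largest $j$ gives $\|W\|_F\le\sqrt n\,\phi(W)$. Also, $\phi(UV^H)\le\min\{C\sqrt\tau,\sqrt N\}$ by (7) and the rank bound.

For $W\in T$, let $\omega_tw_t$ be the sum of $W$ over the entries of $t$, with those in the right half conjugated. Then

$$\operatorname{Re}\langle W,\mathcal H_Dh\rangle=\operatorname{Re}\Big\langle\sum_tw_tL_t,\mathcal H_Dh\Big\rangle\quad\text{for all }h.\tag{21}$$

Moreover,

$$\sum_{t\in I_j}|w_t|^2\le2^{1-j}\|W_{\mathcal R_j\times\mathcal C_j}\|_F^2\le4\phi_j(W)^2,\qquad|w_t|\le C\sqrt\tau\,\phi(W).\tag{22}$$

Both bounds follow from Cauchy–Schwarz. For the second, use $|W_{ab}|\le C\sqrt\tau(\|P_b\|+\|Q_a\|)$, where $P_b,Q_a$ are rows, and note that the entries of $t$ meet each row or column at most twice.

Let $\kappa\ge1$ be a large constant and $m_0=\lceil\kappa\tau N\rceil$. Constants $C$ below do not depend on $\kappa$. For a positive integer $\beta$, a *step of cost $\beta$* uses the next $m=\beta m_0$ draws to form

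$$Z=\frac Nm\sum_lw_{t_l}L_{t_l}-\sum_tw_tL_t,\qquad W'=-\mathcal P_TZ.$$

**Lemma 4.** For sufficiently large $\kappa$, there are numbers $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}\le2^{-11}$ such that every fixed $W\in T$ satisfies the following.

1. $\mathbb E\phi_i(W')^2\le\sum_j\pi_{ij}\phi_j(W)^2$ for each $i$.
2. $\mathbb P\big(\phi_i(W')>\phi(W)/4\big)\le e^{-3\beta}$ for each $i$.
3. $\|Z\|\le C(\kappa\tau)^{-1/2}(1+\beta^{-1}\log N)\,\phi(W)$ except with probability $N^{-6}$.

*Proof:* Put $\delta_{ij}=\max_{t\in I_j}\phi_i(L_t)^2$. For $t\in I_j$,

$$2^i\phi_i(L_t)^2\le\|(L_t^HU)_{\mathcal C_i}\|_F^2+2\|(L_tV)_{\mathcal R_i}\|_F^2+8\|(UU^H)_{\mathcal R_i\times\mathcal R'_j}\|_F^2.$$

The first two terms vanish for $j\ge i+3$ and are at most $C\tau2^j$ otherwise. The last term sums over $j$ to at most $24\|U_{\mathcal R_i}\|_F^2\le C\tau2^i$. Thus $\sum_j\delta_{ij}\le C\tau$.

The matrix $Z$ is a sum of $m$ independent centered terms. By (22), their second moments in $\phi_i$ add up to at most

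$$\frac4{\kappa\beta\tau}\sum_j\delta_{ij}\phi_j(W)^2\le\frac{C\phi(W)^2}{\kappa\beta}.$$

This proves claim 1 with $\pi_{ij}=4\delta_{ij}/(\kappa\tau)$. Each term has $\phi_i$ at most $C\phi(W)/(\kappa\beta)$, so (18) gives claim 2.

For $t\in I_j$, the matrices $L_tL_t^H$ and $L_t^HL_t$ are diagonal, with entries at most 4, and are supported on $\mathcal R'_j$ and $\mathcal C'_j$ respectively. By Lemma 1 and (22), the matrix form of (18) applies to $Z$ with

$$\sigma^2=\frac{C\phi(W)^2}{\kappa\beta\tau},\qquad R=\frac{C\phi(W)}{\kappa\beta\sqrt\tau}.$$

This gives claim 3. $\square$

#### 3) Construction of the Certificate

Put $b=1+\lceil\log_2N\rceil$ and $\ell=\lceil\log_2b\rceil$. There are at most $b\le2^\ell$ sets $I_j$. Start with $W=UV^H$ and run the stages below. In each stage, attempts are made from the same $W$ with fresh draws until one is accepted. Its output then replaces $W$.

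- *Short stages $k=0,\dots,2\ell-1$.* An attempt is one step of cost $\beta_k=\ell+\lceil2^{-k}b\rceil$. It is accepted if $\phi(W')\le\phi(W)/4$. By claim 2, the rejection probability is at most $2^\ell e^{-3\beta_k}\le e^{-2\beta_k}$.

- *Long stages $s=0,\dots,\lceil2b/\ell\rceil-1$.* An attempt consists of $\ell$ successive steps of cost one, producing $W^{(1)},\dots,W^{(\ell)}$. It is accepted if $\phi(W^{(r)})\le8^\ell32^{-r}\phi(W)$ for all $r$. Iterating claim 1 gives $\mathbb E\phi_i(W^{(r)})^2\le2^{-11r}\phi(W)^2$. By Markov's inequality, the rejection probability is at most $2^\ell64^{-\ell}\sum_{r\ge1}2^{-r}\le e^{-2\ell}$. An accepted attempt multiplies $\phi$ by at most $4^{-\ell}$.

In both cases, an attempt of total cost $\beta$ is rejected with conditional probability at most $e^{-2\beta}$. Given the past, the cost $\zeta$ of the whole stage therefore satisfies

$$\mathbb Ee^\zeta\le\sum_{r\ge1}e^{r\beta-2(r-1)\beta}\le e^{2\beta}.$$

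The values $\beta$ sum over the stages to at most $2\ell(\ell+1)+4b+\ell\le C\log N$. By Markov's inequality, the total cost is at most $C\log N$ except with probability $N^{-6}$. For large $c_3$, the construction then uses at most $M\le N$ draws. Claim 3 holds for all of the first $N$ steps except with probability $N^{-5}$.

On these events, let $Y$ be the sum of $W+Z$ over all steps in accepted attempts. By (21), $\operatorname{Re}\langle Y,X\rangle=0$ for admissible $X$. Since $\mathcal P_T(W+Z)=W-W'$, the sum telescopes, and

$$\|UV^H-\mathcal P_TY\|_F\le\sqrt n\,4^{-2b}\sqrt N\le N^{-3}.$$

Since $\mathcal P_T^\perp(W+Z)=\mathcal P_T^\perp Z$, claim 3 gives

$$\|\mathcal P_T^\perp Y\|\le\frac C{\sqrt\kappa}\Big(\sum_{k\ge0}\frac{1+2^k}{4^k}+2b\sum_{s,r\ge0}4^{-(2+s)\ell}8^\ell32^{-r}\Big)\le\frac{7C}{\sqrt\kappa}.$$

This proves (20) for large $\kappa$. The total failure probability is at most $2N^{-5}+N^{-6}<N^{-2}$. $\square$

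### C. Proof of Theorem 3

A given set of $S\le2N/3$ indices is missed by $\Omega$ with probability

$$\prod_{l=0}^{S-1}\Big(1-\frac M{N-l}\Big)\ge(1-3M/N)^S\ge e^{-6MS/N}.$$

It therefore suffices to find $y^o\in\mathcal S(K,\mu_1)$ and $y'$ with $\|\mathcal H_Dy'\|_\star<\|\mathcal H_Dy^o\|_\star$ that differ in at most $\min\{2N/3,CN/(\nu K)\}$ entries. By (3), $\lambda_{\min}(\tilde A_2^H\tilde A_2)\ge2\lambda_{\min}(A_2^HA_2)$. So (4) follows if $\lambda_{\min}(A_l^HA_l)\ge N_l/\mu_1$ for $l=1,2$. We take $c_4\le1/4$ and fix a large absolute constant $\nu_0\ge600$ below.

If $\nu\le\nu_0$, let $y^o$ be the indicator of the multiples of $K$, and let $y'=0$. The poles are the $K$th roots of unity. Counting complete periods gives $\lambda_{\min}(A_l^HA_l)\ge K\lfloor N_l/K\rfloor\ge N_l/2$. The signals differ in $\lceil N/K\rceil$ entries, as required. From now on, let $\nu>\nu_0$.

#### 1) Construction of the Signal

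Put

$$m=\lfloor\nu/600\rfloor,\quad D=20m+1,\quad q=\lfloor K/D\rfloor,\quad L=N/m^2.$$

Then $q\ge K/(2D)$ and $q/L\le\nu K/N\le c_4$.

Let $T_{2m+1}$ be the Chebyshev polynomial, and set $F(x)=T_{2m+1}(\sqrt x)/((2m+1)\sqrt x)$. This is a polynomial of degree $m$ with $|F(0)|=1$ and $F(x)^2\le\min\{1,1/(m^2x)\}$ on $(0,1]$. Markov's polynomial inequality gives $|F'|\le2m^2$ and $|F''|\le4m^4$ there. Define

$$p(t)=F\Big(\sin\frac{\pi t}{4N}\Big)^{10},\qquad y^o_t=p(t)\mathbf 1_{\{q\mid t\}}.$$

Since $\sin(\pi t/(4N))\ge t/(2N)$ on $[0,2N]$, the chain rule gives

$$|p^{(r)}(t)|\le CL^{-r}\min\{1,(L/t)^4\},\qquad r=0,1,2,\quad0<t\le2N.\tag{23}$$

The frequencies of $y^o$ are among the $qD\le K$ distinct values $j/q+k/(8N)$, where $0\le j<q$ and $|k|\le10m$.

#### 2) Proof of the Incoherence Condition

Let $f$ be any signal with these frequencies and coefficients $c_{jk}$. Put $v=\lfloor N/(4qD)\rfloor\ge N/(8qD)$. The first $qvD\le N/4$ indices split into the progressions $\{u+qvl:0\le l<D\}$, $0\le u<qv$. On progression $u$,

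$$f(t)=\sum_k\hat c_k(u)e^{\mathrm i2\pi kt/(8N)},\qquad\hat c_k(u)=\sum_jc_{jk}e^{\mathrm i2\pi ju/q}.$$

The nodes $\zeta_l=e^{\mathrm i2\pi(u+qvl)/(8N)}$ satisfy $|\zeta_l-\zeta_{l'}|\ge|l-l'|/(16D)$. On the unit circle, the moduli of their Lagrange basis polynomials thus sum to at most

$$\sum_{l=0}^{D-1}\frac{(32D)^{D-1}}{l!\,(D-1-l)!}=\frac{(64D)^{D-1}}{(D-1)!}\le(64e)^D.$$

Interpolation and Parseval's identity give $\sum_k|\hat c_k(u)|^2\le(64e)^{2D}\sum_l|f(u+qvl)|^2$. The left side sums over $u$ to $qv\|c\|^2$. Therefore

$$\sum_{0\le t<N/4}|f(t)|^2\ge\frac N{8D}(64e)^{-2D}\|c\|^2\ge Ne^{-13D}\|c\|^2\ge\frac N{\mu_1}\|c\|^2,$$

because $13D\le273m\le\nu-1\le\log\mu_1$. Deleting frequencies with zero amplitude preserves this bound. Hence $y^o\in\mathcal S(K,\mu_1)$.

#### 3) A Competitor With Smaller Norm

By (23) and $p(0)=1$, we have $p\ge1/2$ on $[0,c_0L]$ for some absolute $0<c_0\le1/4$. Take $c_4\le c_0/2$. Then some multiple $t_0$ of $q$ lies in $[c_0L/2,c_0L]$. Testing against the indicator matrix of its left antidiagonal gives

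$$\|\mathcal H_Dy^o\|_\star\ge\omega_{t_0}p(t_0)\ge c_0L/4.\tag{24}$$

Let $R\ge1$ be a constant, and take $\nu_0$ large enough that $m^2\ge5R$. Choose a smooth cutoff $\chi$ that vanishes outside $[RL,2N]$, equals one on $[2RL,N]$, and satisfies $|\chi^{(r)}|\le CL^{-r}$ for $r\le2$. Put $g=\chi p$. By (23), $|g''(u)|\le CL^2/u^4$, with $C$ independent of $R$. Taylor's formula gives

$$g(t)=\int_{RL}^\infty g''(u)(u-t)_+\,du.$$

The triangle function $(u-|t|)_+$ is a positive mixture of the sinusoids $e^{\mathrm i\xi t}$ with total mass $u$. The matrix $[(u-a-b)_+]_{a,b\ge0}$ is supported on a $\lceil u\rceil\times\lceil u\rceil$ block. On that block, each sinusoid gives a matrix of nuclear norm $\lceil u\rceil$. The matrix thus has nuclear norm at most $2u^2$ for $u\ge1$. Since $RL\ge1$, it follows that

$$\|\mathcal Hg\|_\star\le C\int_{RL}^\infty L^2u^{-2}\,du=CL/R.$$

Let $y'_t=g(t)\mathbf 1_{\{q\mid t\}}$. This is an average of $q$ modulations of $g$, and modulation preserves the Hankel nuclear norm. Hence $\|\mathcal H_Dy'\|_\star\le2\|\mathcal Hg\|_\star\le CL/R$. For a large absolute constant $R$, this is smaller than the bound in (24).

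Finally, $y'$ and $y^o$ differ only at multiples of $q$ below $2RL$. Their number is at most $3RL/q\le\min\{2N/3,CN/(\nu K)\}$. $\square$
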